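# How Many Rounds Can Synthetic Data Save? Tight Bounds for Strongly Convex Federated Learning with a Shared Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative data augmentation spends device energy on synthetic samples in order to shorten federated learning (FL). We determine how short training can become for smooth, strongly convex losses in high dimension. Suppose that all parties know the synthetic loss, that its condition number is $\chi$, and that the training objective has condition number $\kappa$ relative to it. For an even number of equally sized devices, polynomial-length packets, and $\kappa$ above an absolute constant, the worst-case number of rounds needed for relative error $\varepsilon\le 1/(\kappa\chi)$ is

$$\Theta\big(\min\{\kappa,\sqrt{\kappa\chi}\}\,\log(1/\varepsilon)\big).$$

The lower bound covers all randomized protocols with unlimited local computation, and hence every choice of pruning, quantization, and power control. When $\chi\ge\kappa$, it rules out the $\sqrt\kappa$ rate that preconditioning achieves for least squares: plain mirror descent is already optimal. Earlier impossibility results of this type concern gradient oracles only. We also derive a lower bound on the combined energy of generation and training.

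## I. Introduction

Edge devices that train a model together pay for every round in computation and radio energy. A pre-trained generator allows part of this cost to be paid in advance. Each device synthesizes samples of the classes it lacks, after which training should need fewer rounds. The FedDPQ framework of Hou et al. [1] tunes the amount of synthetic data jointly with pruning, quantization, and transmit power. It does so by minimizing an energy formula built on a convergence bound for one particular algorithm.

That analysis leaves open how much a different algorithm could gain from the same data. There is reason to expect a large gain, because synthetic data need not be private. The base station (BS) can run the same generator, rebuild the synthetic loss, and use it as a preconditioner. Adding synthetic data lowers the condition number $\kappa$ of the objective relative to that loss. For least squares, preconditioning combines with momentum to give a round count of order $\sqrt\kappa$, up to a logarithm.

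We show that this combination fails for general strongly convex losses, whatever the devices compute or transmit. Our contributions are the following.

- **A lower bound for all protocols.** Let $\chi$ be the condition number of the synthetic loss and $K=\min\{\kappa,\sqrt{\kappa\chi}\}$. For an even number of equally sized devices and large $\kappa$, every $T$-round protocol has worst-case relative error at least $e^{-O(T/K)}/1600$. The dimension required is polynomial in $K$ and $T$ and logarithmic in the number of transmitted bits.
- **Tightness.** The better of mirror descent and Nesterov's method, run with quantized gradients, matches the bound for $\varepsilon\le1/(\kappa\chi)$. In the worst case, no combination of the two improves on this by more than a constant factor.
- **An energy limit.** In the same regime, suppose that $\chi\ge\kappa$ and that the real data guarantee no curvature of their own. Then the optimal round count is inversely proportional to the amount of synthetic data. We derive the corresponding limit on total device energy.

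Section II reviews earlier work, and Section III gives the model. Section IV presents the lower bounds, Section V gives the matching algorithm, and Section VI concludes. The main proofs are in the appendices.

## II. Related Literature

Resource-aware generative augmentation is studied in [1], [2], which optimize the parameters of a given training scheme. Preconditioning by a loss that one machine knows in full goes back to DANE [3] and DiSCO [4]. Mirror descent converges at a rate governed by $\kappa$ [5], [6]. Hendrikx et al. [7] obtain a rate governed by $\sqrt{\kappa\chi}$ in the worst case. Their rate approaches $\sqrt\kappa$ asymptotically if the preconditioner has a Lipschitz Hessian.

Two lines of lower bounds are closest to ours. Arjevani and Shamir [8] allow unlimited local computation within a structural restriction on the iterates. Their smooth instances are quadratic, so they yield only a square-root dependence on the relative condition number. Dragomir et al. [9] show that Bregman methods cannot be accelerated in a linear-span oracle model. Their reference function contains the objective as a summand, so it would reveal the solution if it were public. Aguirre and Ostrovskii [10] prove non-acceleration of first-order methods for a fixed reference function, the entropy. Neither oracle result covers devices that know their entire losses and may send arbitrary functions of them. To our knowledge, no lower bound linear in $\kappa$ was known in that setting.

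Our proof borrows the following ideas:

- the alternating chain with a geometrically decaying minimizer [8], [11];
- a Huber-type term in the reference function [9];
- pointer chasing [12];
- thresholded losses along exponentially many nearly orthogonal directions [13].

The new ingredient is Lemma 2. It gives one public function that dominates the curvature of every possible private link, while keeping a bounded gradient at every possible solution.

## III. System Model

### A. Data Augmentation

A BS and $U$ devices train a model $w\in\mathbb R^V$. Device $u$ holds $D_u^{\rm loc}$ real samples, of which $D^{\rm loc}_{u,c}$ belong to class $c$. Under the rule of [1], with augmentation factor $\Delta_u$, it generates

$$D_u^{\rm gen}=\sum_c\max\Big\{\Delta_u\max_{c'}D^{\rm loc}_{u,c'}-D^{\rm loc}_{u,c},\,0\Big\}$$

synthetic samples. Let $\lambda=\sum_uD_u^{\rm gen}/\sum_uD_u^{\rm loc}>0$. For example, if each device holds half of the classes in equal numbers and $\Delta_u=\Delta\le1$, then $\lambda=\Delta$. We call the system *balanced* if $U$ is even and neither $D_u^{\rm loc}$ nor $D_u^{\rm gen}$ depends on $u$.

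Let $R_u$ be the average loss of the real samples on device $u$. Let $R$ be the average loss of all real samples, and $h$ that of all synthetic samples. The objective of [1] is then

$$F=\frac{R+\lambda h}{1+\lambda}.\tag{1}$$

We write $w^*$ for its minimizer and $F^*=F(w^*)$. We give $h$ to all parties for free, as would be the case for a class-conditional generator with shared seeds and counts. This only strengthens a lower bound.

### B. Training Protocols

A *$(T,\ell)$-protocol* runs for $T$ rounds. In each round, all devices simultaneously send $\ell$ bits each. A packet may be any function of the sender's data, $h$, the packets of all earlier rounds, and random coins. At the end, the BS outputs $\hat w$ as a function of $h$, the packets, and the coins. Computation and downlink traffic are unlimited.

Device sampling and data-independent outages can be simulated with shared coins. Thus FedDPQ is such a protocol for every setting of its parameters. So are methods that use local steps, error feedback, or exact local solves, and methods that send quantized Hessians.

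## IV. Round Complexity and Energy Analysis

### A. Basic Assumptions

Write $f_1\preceq f_2$ if $f_2-f_1$ is convex, and let $N(w)=\frac12\|w\|^2$. The constants below are known to all parties.

**Assumption 1:** The synthetic loss satisfies $\nu N\preceq h\preceq\chi\nu N$, with $\nu>0$ and $\chi\ge1$.

**Assumption 2:** The real losses satisfy $bh\preceq R_u\preceq Bh$ for all $u$, with $0\le b<B$.

Define

$$\kappa=\frac{B+\lambda}{b+\lambda},\qquad g=\frac{b+\lambda}{1+\lambda}\,h,\qquad \mu=\frac{b+\lambda}{1+\lambda}\,\nu,\qquad L=\kappa\chi\mu .$$

Then

$$\mu N\preceq g\preceq F\preceq\kappa g\preceq LN,\qquad K:=\min\{\kappa,\sqrt{\kappa\chi}\}=\min\{\kappa,\sqrt{L/\mu}\}.\tag{2}$$

**Assumption 3:** At the initial point, $F(0)-F^*\le\mathcal E$ and $\|\nabla R_u(0)\|\le(1+\lambda)Z$ for all $u$, with $\mathcal E>0$ and $Z\ge\sqrt{2L\mathcal E}$.

The constant $Z$ serves only to fix a quantizer range in Section V. A protocol is *$\varepsilon$-accurate* if $\mathbb E[F(\hat w)-F^*]\le\varepsilon\mathcal E$ on every instance satisfying Assumptions 1–3. We write $D_g(w,w')=g(w)-g(w')-\langle\nabla g(w'),w-w'\rangle$.

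### B. Lower Bound

The hard instance hides a path in the complete $n$-ary tree of depth $H$. Each internal node $v$ has a *pointer* $\pi(v)$ to one of its children. The path starts at the root $v_0$ and continues by $v_{t+1}=\pi(v_t)$. Let $\sigma_{t+1}\in\{1,\dots,n\}$ be the index of $v_{t+1}$ among the children of $v_t$.

Even-numbered devices know the pointers at even depths, and odd-numbered devices know the others. The first lemma is a version of the classical pointer-chasing bound [12].

**Lemma 1:** *Let the pointers be independent and uniform, and let $T<H$. Suppose that after a $(T,\ell)$-protocol the BS outputs a list of at most $m$ indices. The list contains $\sigma_{T+1}$ with probability at most $m/n+T\sqrt{TU\ell/n}$.*

*Proof:* See Appendix A. ∎

Next we encode each layer of pointers as a convex function $G_t$ that links two blocks of variables.

**Lemma 2:** *There is an absolute constant $c_1\ge1$ with the following property. Let $0<\eta\le10^{-3}$, $\alpha=1+4\eta$, $n\ge2$, and $d\ge c_1\eta^{-6}H\ln n$. There are unit vectors $a_v\in\mathbb R^d$, one per node, such that any two of the same depth are at distance greater than $1$. There are also $C^1$ functions $W,P_t,G_t$ on $\mathbb R^d\times\mathbb R^d$, for $0\le t<H$, such that:*

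1. *Among these objects only $G_t$ depends on the pointers, and it depends only on those at depth $t$.*
2. *$0\preceq G_t\preceq P_t\preceq(c_1/\eta)N$ and $0\preceq W\preceq P_t$.*
3. *The functions and their gradients vanish at $0$, and $G_t-W$ has compact support.*
4. *For each $v$ of depth $t$, at the point $(a_v,a_{\pi(v)})$,*

$$\nabla W=0,\qquad\nabla G_t=(\alpha a_v,\,-a_{\pi(v)}),\qquad\nabla P_t=(12\alpha a_v,\,96a_{\pi(v)}).$$

*Proof:* See Appendix B. ∎

The quadratic $(c_1/\eta)N$ also dominates every $G_t$, but its gradient at the points in item 4 has order $1/\eta$. The gradient of $P_t$ there has order $1$. This difference is what raises the lower bound from $\sqrt\kappa$ to $\kappa$.

We now join the links. Put $c_2=\max\{16,\sqrt{24c_1}\}$, assume $K\ge10^3c_2$, and set

$$\eta=\frac{c_2}{K},\quad\theta=\min\Big\{1,\frac{(\chi-1)\eta}{3c_1}\Big\},\quad\beta=\alpha\Big(\frac1\eta+12\theta\Big),\quad\omega=\frac{1/\eta-96\theta}{1+\beta}.\tag{3}$$

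Split $w$ into blocks $w_0,\dots,w_H\in\mathbb R^d$ and any leftover coordinates, and let $y_t=\omega^{-t/2}w_t$. For $i\in\{0,1\}$, let $G_{t,i}=G_t$ if $t\equiv i\pmod 2$, and $G_{t,i}=W$ otherwise. Define

$$g_0=N+\theta\sum_{t<H}\omega^tP_t(y_t,y_{t+1}),$$

$$Q_i=\frac2\eta\sum_{t<H}\omega^tG_{t,i}(y_t,y_{t+1})+\frac\beta2\|w_H\|^2-(1+\beta)\langle a_{v_0},w_0\rangle,$$

$$\Phi=g_0+\tfrac12(Q_0+Q_1).$$

The function $g_0$ does not depend on the pointers, and $Q_i$ depends only on those at depths of parity $i$.

**Lemma 3:** *For every choice of pointers:*

1. *$4\eta\le1-\omega\le114\eta$.*
2. *$N\preceq g_0\preceq\chi N$ and $0\preceq Q_i\preceq(\kappa-1)g_0$.*
3. *The minimizer $w^\circ$ of $\Phi$ has $y_t=a_{v_t}$ for all $t$, and its leftover coordinates are zero.*
4. *$\Phi(0)-\Phi(w^\circ)\le1.02/\eta$ and $D_{g_0}(w^\circ,0)\le28/\eta$.*

*Proof:* See Appendix C. ∎

An accurate model therefore reveals a long prefix of the path. Combining this with Lemma 1 gives the main result.

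**Theorem 1:** *There are absolute constants $C\ge1$ and $\kappa_0\ge\max\{9C^2,10^5\}$ with the following property. Consider a balanced system and any values of the constants in Assumptions 1–3 with $\kappa\ge\kappa_0$. Let $T,\ell\ge1$ and*

$$V\ge CK^6(T+K)^2\ln(TKU\ell).\tag{4}$$

*Then there is a finite family of instances satisfying Assumptions 1–3, all with the same $h$, such that every $(T,\ell)$-protocol has*

$$\mathbb E[F(\hat w)-F^*]\ \ge\ \frac{\mathcal E}{1600}\,e^{-CT/K}\tag{5}$$

*on some member. Every member also has $L$-smooth local objectives, globally bounded gradient heterogeneity, and $D_g(w^*,0)\le28\mathcal E$.*

*Proof:* See Appendix D. ∎

Since $\|\nabla F\|^2\ge2\mu(F-F^*)$, the theorem also bounds the expected squared gradient norm from below. Taking $\hat w$ to be a uniformly random iterate gives the averaged criterion used in [1].

For $\chi=\kappa=T$, the error in (5) is at least a constant times $\kappa D_g(w^*,0)/T$. Hence the $1/T$ barrier of [9] persists with a public reference function, randomization, and unlimited local computation.

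**Corollary 1:** *Consider a balanced system with $\kappa\ge\kappa_0$. Let $\varepsilon\le10^{-5}$, and let (4) hold for $T_0=\lfloor K\ln(1/\varepsilon)/(3C)\rfloor$. Every $\varepsilon$-accurate $(T,\ell)$-protocol has $T\ge K\ln(1/\varepsilon)/(3C)$.*

*Proof:* We have $T_0\ge1$ because $K\ge\sqrt\kappa\ge3C$. A protocol with at most $T_0$ rounds can be padded to exactly $T_0$ rounds. By (5), its worst-case error is at least $\varepsilon^{1/3}\mathcal E/1600>\varepsilon\mathcal E$. ∎

### C. Energy Consumption Analysis

As in [1], device energy consists of a one-time generation cost and a cost per round. Write the generation cost as $\lambda E_{\rm gen}$, and suppose that each round costs at least $E_{\rm rd}$. We take $b=0$, so the real losses are convex but may be flat, and $\kappa=1+B/\lambda$.

**Corollary 2:** *Under the conditions of Corollary 1 with $b=0$, put $\Lambda=\ln(1/\varepsilon)/(3C)$. The energy $\mathcal H$ of every $\varepsilon$-accurate protocol satisfies*

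$$\begin{aligned}\mathcal H&\ge\lambda E_{\rm gen}+\Lambda E_{\rm rd}\min\big\{B/\lambda,\sqrt{B\chi/\lambda}\big\}\\&\ge\min\Big\{(B\Lambda E_{\rm gen}E_{\rm rd})^{1/2},\ (B\chi\Lambda^2E_{\rm gen}E_{\rm rd}^2)^{1/3}\Big\}.\end{aligned}$$

*Proof:* The first line follows from Corollary 1. The second follows from $x+y\ge(xy)^{1/2}$ and $x+y\ge(xy^2)^{1/3}$ for $x,y\ge0$. ∎

The last expression does not depend on $\lambda$. Pruning, quantization, and power control can lower it only by lowering $E_{\rm rd}$.

## V. Algorithm Design

The matching protocol chooses between two classical methods, mirror descent [5], [6] and accelerated gradient descent [11]. We include it to show that the lower bound is attained within the same finite-packet model.

**Algorithm 1.** Given $\varepsilon\in(0,1)$, set

$$T=\Big\lceil K\ln\frac{8\kappa\chi}{\varepsilon}\Big\rceil,\qquad\xi^2=\frac{\varepsilon\mu\mathcal E}{16\kappa},\qquad\delta=\Big\lceil\log_2\Big(1+\frac{5\kappa\chi Z\sqrt V}{\xi}\Big)\Big\rceil .$$

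Start from $w^0=z^0=0$. For $t=0,\dots,T-1$:

1. The BS broadcasts $x^t=w^t$ if $\kappa\le\chi$, and $x^t=(Kw^t+z^t)/(K+1)$ otherwise.
2. Device $u$ rounds each entry of $\nabla R_u(x^t)/(1+\lambda)$ to the nearest of $2^\delta$ equally spaced levels spanning $[-5\kappa\chi Z,5\kappa\chi Z]$, and uploads the result.
3. The BS averages the uploads with weights proportional to $D_u^{\rm loc}$ and adds $\lambda\nabla h(x^t)/(1+\lambda)$. Call the result $q^t$.
4. If $\kappa\le\chi$, the BS sets $w^{t+1}=\arg\min_w\{\langle q^t,w\rangle+\kappa D_g(w,w^t)\}$. Otherwise it sets

$$w^{t+1}=x^t-\frac{q^t}{L},\qquad z^{t+1}=\Big(1-\frac1K\Big)z^t+\frac{x^t}K-\frac KLq^t .$$

The output is $w^T$.

**Theorem 2:** *Under Assumptions 1–3 and with reliable links, Algorithm 1 is an $\varepsilon$-accurate $(T,V\delta)$-protocol.*

*Proof:* See Appendix E. ∎

**Corollary 3:** *Fix a balanced system with $\kappa\ge\kappa_0$, a target $\varepsilon\le1/(\kappa\chi)$, and an exponent $p>1$. For all sufficiently large $V$ and all $\ell$ with $V\delta\le\ell\le V^p$, the least number of rounds of an $\varepsilon$-accurate protocol is $\Theta(K\ln(1/\varepsilon))$, with absolute constants.*

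*Proof:* Condition (4) holds for large $V$, and $\ln(8\kappa\chi/\varepsilon)\le3\ln(1/\varepsilon)$. Apply Corollary 1 and Theorem 2. ∎

Accelerated gradient descent attains the factor $\sqrt{L/\mu}$ without using $h$ as a preconditioner. By (2), preconditioning with the synthetic loss therefore improves the worst-case order only when $\kappa$ is well below $\sqrt{L/\mu}$.

## VI. Conclusion

We determined the round complexity of high-dimensional, smooth, strongly convex FL with a public synthetic loss, for balanced systems with large $\kappa$ and small target error. A protocol can have the benefit of preconditioning or that of momentum, but in the worst case the two benefits do not multiply.

The result is a statement about scaling. Its constants are large, and the hard losses have descriptions exponentially long in $T$, so it makes no numerical prediction for the experiments in [1]. As in [1], accuracy refers to the augmented objective (1), which itself changes with $\lambda$. It would be interesting to determine the optimal rate for generalized linear losses, or under a given Lipschitz bound on the Hessian of $h$ as in [7].

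## Appendix A: Proof of Lemma 1

By averaging over the coins, we may assume that the protocol is deterministic. Merge the devices of parity $i$ into one party, whose pointers are $X_i$. Let $\Pi_t$ be the transcript of the first $t$ rounds, let $\mathcal F_t=(\Pi_t,v_t)$, and define

$$\rho_t=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\sigma_{t+1}\mid\mathcal F_t),\mathrm{Unif}\big).$$

Then $\rho_0=0$. Fixing the value of $\mathcal F_t$ imposes one condition on $X_0$ and a separate condition on $X_1$. Hence $X_0$ and $X_1$ are independent given $\mathcal F_t$.

Let $t<T$, and let party $i$ own depth $t$. Denote its packets in round $t+1$ by $A$, and those of the other party by $A'$. Let $\tau_j$ be the index chosen by the pointer at the $j$-th child of $v_t$, and put

$$\gamma_j=\mathrm{TV}\big(\mathrm{Law}(\tau_j\mid\mathcal F_t,A'),\mathrm{Unif}\big)\in[0,1].$$

Given $\mathcal F_t$, the pair $(A,\sigma_{t+1})$ is a function of $X_i$, while $(A',\tau_1,\dots,\tau_n)$ is a function of $X_{1-i}$. These two tuples are therefore conditionally independent. Since $\sigma_{t+2}=\tau_{\sigma_{t+1}}$,

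$$\rho_{t+1}=\mathbb E\,\gamma_{\sigma_{t+1}}\le\rho_t+\frac1n\sum_j\mathbb E\gamma_j .\tag{A.1}$$

The inequality replaces $\mathrm{Law}(\sigma_{t+1}\mid\mathcal F_t,A')=\mathrm{Law}(\sigma_{t+1}\mid\mathcal F_t)$ by the uniform law.

Given $v_t$ alone, the $\tau_j$ are independent and uniform. Thus, in nats,

$$\sum_jI(\tau_j;\Pi_t,A'\mid v_t)\le I(\tau_1,\dots,\tau_n;\Pi_t,A'\mid v_t)\le TU\ell\ln2 .$$

By the inequalities of Pinsker and Jensen, the last term of (A.1) is at most $\sqrt{TU\ell/n}$. Hence $\rho_T\le T\sqrt{TU\ell/n}$. The list is determined by $\mathcal F_T$, so it contains $\sigma_{T+1}$ with probability at most $m/n+\rho_T$. ∎

## Appendix B: Proof of Lemma 2

### 1) The vectors

Let $k=\lceil101/\eta^2\rceil$ and $\zeta=\eta/(3k)$. For each depth, draw the $a_v$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has $|\langle a_v,a_{v'}\rangle|>\zeta$ with probability at most $2e^{-d\zeta^2/2}$. Each depth has fewer than $n^{2H}/2$ pairs.

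For large $c_1$ we have $d\ge4\zeta^{-2}H\ln n$, so we can fix vectors with $|\langle a_v,a_{v'}\rangle|\le\zeta$ for all distinct nodes of equal depth. Their distances exceed $1$. Gershgorin's theorem, applied to the Gram matrix, gives

$$\sum_{v\in J}\langle a_v,y\rangle^2\le(1+\eta)\|y\|^2\tag{B.1}$$

for every set $J$ of at most $3k$ nodes of equal depth.

### 2) A function that aggregates the children

For $z\in\mathbb R^n$, define

$$s(z)=\max\Big\{\langle p,z\rangle-\eta\|p\|_1-\frac\eta2\|p\|^2:\ \|p\|_\infty\le1,\ \|p\|\le4\Big\}.$$

This is the conjugate of an $\eta$-strongly convex function. Hence $s$ is convex, its gradient is the unique maximizer $p$, and this gradient is $(1/\eta)$-Lipschitz with norm at most $4$. With $e_i$ the standard basis vectors, we need three further facts.

**(S1)** If $|z_j|\le\eta$, then $\partial_js(z)=0$. Indeed, setting a nonzero $p_j$ to zero would keep $p$ feasible and increase the objective.

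**(S2)** We have $s(z)\ge0$ and $s(z)\ge z_i-1.5\eta$. To see this, test $p=0$ and $p=e_i$.

**(S3)** If $s(z)-z_i\le2\eta$, then $\|\nabla s(z)-e_i\|^2\le7$, and $\nabla s(z)-e_i$ vanishes at every coordinate $j$ with $|z_j|>5\eta$.

To prove (S3), note that $f(z)=s(z)-z_i+1.5\eta$ is nonnegative and has a $(1/\eta)$-Lipschitz gradient. Therefore $\|\nabla f\|^2\le2f/\eta\le7$ at the given point.

For $j\ne i$, testing $p=e_i\pm e_j$ gives $s(z)\ge z_i+|z_j|-3\eta$, so $|z_j|\le5\eta$. Also, $z_i\ge s(z)-2\eta\ge-2\eta$. It remains to treat the case $z_i>5\eta$. Since $\|\nabla s(z)\|\le1+\sqrt7<4$, the Euclidean constraint is slack. The maximizer thus also maximizes the concave, separable objective over the whole cube, and its $i$-th entry is $1$. This proves (S3).

### 3) The link on a ball

Let $\phi$ and $\psi$ be the $C^1$ piecewise quadratic functions that vanish on $(-\infty,\eta]$ and satisfy

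$$\phi''=\frac1\eta\mathbf 1_{[\eta,2\eta]},\qquad\psi''=\frac1{4\eta}\mathbf 1_{[\eta,5\eta]}.$$

Then $0\le\phi',\psi'\le1$ and $\phi''\le4\psi''$. Also $\phi(r)\ge r-1.5\eta$, with equality for $r\ge2\eta$.

Fix $t$ and write $x=(y,y')$. Put $z_v=\langle a_v,y\rangle$ for nodes $v$ of depth $t$, and $z_j=\langle a_j,y'\rangle$ for nodes $j$ of depth $t+1$. Let $S_v$ be the value of $s$ on the $n$ numbers $z_j$ belonging to the children of $v$. Define

$$r_v=\alpha z_v-S_v,\qquad M_v=S_v+\phi(r_v),$$

$$G_v=\phi(M_v-z_{\pi(v)}),\qquad P_v=2S_v+\psi(r_v),$$

$$Y=\frac1{2\eta}\Big[(1+\eta)\|y'\|^2-\sum_j(|z_j|-5\eta)_+^2\Big],$$

$$G^\circ=\sum_vG_v,\qquad P^\circ=12\sum_vP_v+14Y.$$

Only the $G_v$, and hence $G^\circ$, involve the pointers.

Restrict these functions to any line with unit direction $(\dot y,\dot y')$, and use dots for derivatives along it. We claim that, almost everywhere on the part of the line where $\|x\|<5$,

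$$0\le\ddot G^\circ\le\ddot P^\circ\le100/\eta .\tag{B.2}$$

All first derivatives are locally Lipschitz, so almost-everywhere bounds suffice for convexity. The chain rule also holds almost everywhere. Indeed, an inner function meets a breakpoint with nonzero derivative only at isolated points, and where its derivative is zero the corresponding second-order term vanishes.

*Few terms contribute.* Call a node *active* if its $z$-value has absolute value at least $\eta/2$. Each of the two depths has fewer than $k$ active nodes. Otherwise (B.1) would give $k\eta^2/4\le25(1+\eta)$, which is false.

Call a node $v$ of depth $t$ *awake* if it or one of its children is active. There are fewer than $2k$ awake nodes. For every other $v$, the functions $S_v,M_v,G_v,P_v$ vanish near $x$.

For awake $v$, let $J_v$ consist of those children $j$ with $|z_j|\le5\eta$ that are active or equal to $\pi(v)$. Put $\Sigma_v=\sum_{j\in J_v}\dot z_j^2$. The sets $J_v$ and $\{j:|z_j|>5\eta\}$ are pairwise disjoint and contain fewer than $3k$ nodes in total. By (B.1),

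$$\eta\ddot Y=(1+\eta)\|\dot y'\|^2-\sum_{|z_j|>5\eta}\dot z_j^2\ \ge\sum_{v\text{ awake}}\Sigma_v.\tag{B.3}$$

*Domination.* Fix an awake node $v$. Drop its subscript from $S,r,M$, and write $\pi$ for $\pi(v)$. Since $\ddot S\ge0$ and $\ddot r=-\ddot S$,

$$\ddot P_v=(2-\psi'(r))\ddot S+\psi''(r)\dot r^2\ \ge\ \ddot S+\psi''(r)\dot r^2,$$

$$\ddot M=(1-\phi'(r))\ddot S+\phi''(r)\dot r^2\ \in\ [0,4\ddot P_v],$$

$$\ddot G_v=\phi'(M-z_\pi)\ddot M+\phi''(M-z_\pi)\big(\phi'(r)\dot r+\dot S-\dot z_\pi\big)^2\ \ge0.\tag{B.4}$$

The first term of (B.4) is at most $4\ddot P_v$. If the second term is nonzero, then $M-z_\pi\le2\eta$, which has two consequences.

- By (S2), $\phi(r)=M-S\le3.5\eta$, so $r\le5\eta$. Hence $\phi'(r)^2/\eta\le4\psi''(r)$.
- Since $S\le M$, fact (S3) applies with $i=\pi$. Together with (S1), it shows that $\nabla s-e_\pi$ is supported on $J_v$. Hence $(\dot S-\dot z_\pi)^2\le7\Sigma_v$.

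The second term is therefore at most $8\psi''(r)\dot r^2+14\Sigma_v/\eta$, and so

$$\ddot G_v\le12\ddot P_v+14\Sigma_v/\eta.$$

Summing over awake nodes and using (B.3) proves the first two inequalities of (B.2).

*Smoothness.* Let $\Gamma_v$ be the sum of $\dot z_v^2$ and of $\dot z_j^2$ over the active children of $v$. By (S1), $S_v$ locally depends only on the active children. Thus $\ddot S\le\Gamma_v/\eta$ and $\dot r^2\le(\alpha^2+16)\Gamma_v\le18\Gamma_v$, which gives $\ddot P_v\le6.5\Gamma_v/\eta$.

By (B.1), the sum of $\Gamma_v$ over awake nodes is at most $1+\eta$. Also $\ddot Y\le(1+\eta)/\eta$. Hence $\ddot P^\circ\le92(1+\eta)/\eta$, which completes the proof of (B.2).

*Gradients.* The functions $G^\circ,P^\circ$ and their gradients vanish at $0$. At $(a_v,a_{\pi(v)})$, only $v$ and $\pi(v)$ are active, and $S_v=z_{\pi(v)}-1.5\eta$ nearby. At that point, $r_v=5.5\eta$ and $M_v-z_{\pi(v)}=2.5\eta$, so $\phi$ and $\psi$ are evaluated where they have slope one. Locally, and up to additive constants,

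$$G_v=\alpha z_v-z_{\pi(v)},\qquad P_v=\alpha z_v+z_{\pi(v)}.$$

Moreover, $\nabla_{y'}Y=6a_{\pi(v)}$ at that point. Thus $G^\circ$ and $P^\circ$ have the gradients stated in item 4.

### 4) Extension to the whole space

Fix a smooth function $\vartheta_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$. Put $\vartheta(x)=\vartheta_0(\|x\|^2)$. Its first two derivatives along unit directions are bounded by an absolute constant.

Let $f$ be any of $G^\circ$, $P^\circ$, and $P^\circ-G^\circ$. By (B.2), and because $f$ and $\nabla f$ vanish at $0$, the quantities $|f|$, $|\dot f|$, and $|\ddot f|$ are $O(1/\eta)$ on $\|x\|\le4$. So the second derivative of $\vartheta f$ along any unit-speed line is at most $c'/\eta$ in absolute value, for an absolute constant $c'$. Define

$$W(x)=\frac{3c'}{2\eta}(\|x\|-2)_+^2 .$$

Then $0\le\ddot W\le3c'/\eta$, and $\ddot W\ge c'/\eta$ where $\|x\|\ge3$. On $\|x\|<3$, the function $\vartheta f=f$ is convex. Hence $\vartheta f+W$ is convex on the whole space for each of the three choices of $f$.

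Set

$$G_t=\vartheta G^\circ+W,\qquad P_t=\vartheta P^\circ+2W.$$

Then $G_t$, $P_t-G_t$, and $P_t-W$ are convex, and $P_t\preceq(7c'/\eta)N$. This gives item 2 for $c_1\ge7c'$. On $\|x\|<2$ we have $W=0$, $G_t=G^\circ$, and $P_t=P^\circ$. This ball contains the origin and the points in item 4, so the remaining claims follow. ∎

## Appendix C: Proof of Lemma 3

*Item 1.* From (3),

$$1+\beta=\frac1\eta+5+12\alpha\theta\in\Big[\frac1\eta,\frac{1.02}\eta\Big],\qquad1-\omega=\frac{5+(12\alpha+96)\theta}{1+\beta}.$$

The numerator lies in $[5,114]$, which gives the claim. In particular, $\omega\ge0.88$.

*Item 2.* Let $\mathcal P=\sum_{t<H}\omega^tP_t(y_t,y_{t+1})$. We have

$$\sum_{t<H}\omega^t(\|y_t\|^2+\|y_{t+1}\|^2)\le(1+\omega^{-1})\|w\|^2\le3\|w\|^2.$$

So Lemma 2 gives $0\preceq\mathcal P\preceq(3c_1/\eta)N$. By the choice of $\theta$, it follows that $N\preceq g_0\preceq\chi N$ and

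$$g_0\succeq\Big(\frac\eta{3c_1}+\theta\Big)\mathcal P\succeq\min\Big\{1,\frac{\chi\eta}{3c_1}\Big\}\mathcal P .$$

Lemma 2 also gives $0\preceq Q_i\preceq(2/\eta)\mathcal P+\beta N$. Since $\beta\le2/\eta$,

$$Q_i\preceq\Big(\frac4\eta+\frac{6c_1}{\chi\eta^2}\Big)g_0=\Big(\frac{4K}{c_2}+\frac{6c_1K^2}{c_2^2\chi}\Big)g_0 .$$

Because $K\le\kappa$ and $K^2\le\kappa\chi$, the coefficient is at most $\kappa/4+\kappa/4\le\kappa-1$.

*Item 3.* At $(a_{v_t},a_{v_{t+1}})$, Lemma 2 and (3) give

$$\nabla\Big(\theta P_t+\frac{G_t+W}\eta\Big)=\big(\beta a_{v_t},\ -\omega(1+\beta)a_{v_{t+1}}\big).$$

At the proposed minimizer, therefore,

$$\nabla_{y_t}\Phi=\big[\omega^t+\omega^t\beta-\omega^t(1+\beta)\big]a_{v_t}=0 .$$

The three terms come from $N$, link $t$, and link $t-1$, respectively. For $t=0$, the linear term of $Q_i$ supplies the third. For $t=H$, the term $\frac\beta2\|w_H\|^2$ supplies the second. Since $\Phi$ is strongly convex, this point is its minimizer.

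*Item 4.* Only the linear term contributes to $\nabla\Phi(0)$. By convexity,

$$\Phi(0)-\Phi(w^\circ)\le-\langle\nabla\Phi(0),w^\circ\rangle=1+\beta\le1.02/\eta.$$

Since $g_0$ is convex and vanishes together with its gradient at $0$,

$$D_{g_0}(w^\circ,0)\le\langle\nabla g_0(w^\circ),w^\circ\rangle\le\frac{1+12\alpha+96}{1-\omega}\le\frac{28}\eta.\qquad∎$$

## Appendix D: Proof of Theorem 1

Take $\kappa_0\ge10^6c_2^2$, so that $K\ge\sqrt\kappa\ge10^3c_2$. Set

$$m=\lceil1/\eta\rceil,\qquad H=T+m,\qquad n=64T^3U\ell m,\qquad d=\lceil c_1\eta^{-6}H\ln n\rceil .$$

For large $C$, condition (4) ensures that $(H+1)d\le V$.

*The instances.* Choose $\varsigma>0$ with $1.02\mu\varsigma^2/\eta=\mathcal E$, and write $\tilde f(w)=\varsigma^2f(w/\varsigma)$. This rescaling fixes $N$ and preserves $\preceq$. For each choice of pointers, let

$$h=\nu\tilde g_0,\qquad R_u=bh+(b+\lambda)\nu\,\tilde Q_{u\bmod2}.$$

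Give every synthetic sample the loss $h$, and every real sample on device $u$ the loss $R_u$. Because the system is balanced, $F=\mu\tilde\Phi$ and $g=\mu\tilde g_0$.

Assumptions 1 and 2 follow from Lemma 3, since $b+(b+\lambda)(\kappa-1)=B$. The same lemma gives $F(0)-F^*\le\mathcal E$ and $D_g(w^*,0)\le28\mathcal E$. Moreover, $\nabla R_u(0)=(1+\lambda)\nabla F(0)$ and $\|\nabla F(0)\|^2\le2L\mathcal E$, so Assumption 3 holds.

The local objective of a device of parity $i$ is $\mu(\tilde g_0+\tilde Q_i)$, which is $L$-smooth. It differs from $F$ by $\pm\frac\mu2(\tilde Q_0-\tilde Q_1)$. This difference has a bounded gradient because each $G_t-W$ has compact support.

*Decoding the output.* Draw the pointers independently and uniformly, and run the protocol. Each device's data are determined by the pointers of its parity, so Lemma 1 applies.

Let $\hat y_t=\omega^{-t/2}\hat w_t/\varsigma$. For each $t\in\{T+1,\dots,H\}$, at most one node $v$ of depth $t$ satisfies $\|\hat y_t-a_v\|<1/2$. If there is one, add to a list the $(T+1)$-th index on the route from the root to $v$. The list has at most $m$ entries. By Lemma 1, it contains $\sigma_{T+1}$ with probability at most $1/64+1/8<1/4$.

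Thus, with probability at least $3/4$, we have $\|\hat y_t-a_{v_t}\|\ge1/2$ for all $T<t\le H$. On this event, strong convexity and Lemma 3 give

$$F(\hat w)-F^*\ge\frac{\mu\varsigma^2}8\sum_{t=T+1}^H\omega^t\ge\frac{\mu\varsigma^2\omega^T}8\cdot\frac{0.88\,(1-e^{-4})}{114\eta}\ge\frac{\mathcal E\,\omega^T}{1200}.$$

Finally, $\omega^T\ge e^{-228\eta T}=e^{-228c_2T/K}$. For $C\ge228c_2$, inequality (5) therefore holds on average over the pointers, and hence for some fixed choice of them. Enlarging $\kappa_0$ to at least $\max\{9C^2,10^5\}$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

We first assume that $\|q^t-\nabla F(x^t)\|\le\xi$ in every round, and verify this at the end. Write $\mathcal E_t=F(w^t)-F^*$.

### 1) The case $\kappa\le\chi$

Here $K=\kappa$. Put $D_t=D_g(w^*,w^t)$. From $g\preceq F\preceq\kappa g$,

$$\mathcal E_{t+1}\le\langle\nabla F(w^t),w^{t+1}-w^*\rangle+\kappa D_g(w^{t+1},w^t)-D_t .$$

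The optimality condition of the update gives

$$\langle q^t,w^{t+1}-w^*\rangle+\kappa D_g(w^{t+1},w^t)=\kappa D_t-\kappa D_{t+1}.$$

By strong convexity, $\xi\|w^{t+1}-w^*\|\le\frac12\mathcal E_{t+1}+\xi^2/\mu$. Combining the three relations,

$$\tfrac12\mathcal E_{t+1}+\kappa D_{t+1}\le(\kappa-1)D_t+\xi^2/\mu .$$

Since $D_0\le\chi\mathcal E$, iteration yields

$$\mathcal E_t\le2\kappa\chi e^{-t/K}\mathcal E+2\kappa\xi^2/\mu.\tag{E.1}$$

### 2) The case $\kappa>\chi$

Here $K^2=L/\mu$. We use the standard potential $\Psi_t=\mathcal E_t+\frac\mu2\|z^t-w^*\|^2$; see [14].

First consider one step from an arbitrary state $(w,z)$ with the exact gradient $q=\nabla F(x)$. Translate so that $w^*=0$, and put $a=1/K$ and $\bar z=(1-a)z+ax$. Then

$$F(w^+)\le F(x)-\frac{\|q\|^2}{2L},$$

$$F(x)\le(1-a)\big[F(w)+\langle q,x-w\rangle\big]+a\Big[F^*+\langle q,x\rangle-\frac\mu2\|x\|^2\Big],$$

$$\frac\mu2\|z^+\|^2\le\frac\mu2\big[(1-a)\|z\|^2+a\|x\|^2\big]-a\langle q,\bar z\rangle+\frac{\|q\|^2}{2L}.$$

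When these are added, the inner products cancel because $(1+a)x=w+az$. Hence $\Psi^+\le(1-a)\Psi$.

A gradient error of norm at most $\xi$ moves $w^+$ by at most $\xi/L$ and $z^+$ by at most $K\xi/L$. Since $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, the error changes $\sqrt{\Psi^+}$ by at most $\xi/\sqrt L$. Using $\Psi_0\le2\mathcal E$ and summing a geometric series, we obtain $\sqrt{\Psi_t}\le e^{-t/(2K)}\sqrt{2\mathcal E}+2\xi/\sqrt\mu$. Therefore

$$\mathcal E_t\le\Psi_t\le4e^{-t/K}\mathcal E+8\xi^2/\mu.\tag{E.2}$$

At $t=T$, the right sides of (E.1) and (E.2) are both at most $\varepsilon\mathcal E$.

### 3) The quantizer range

Suppose that the gradient error was at most $\xi$ in all rounds before round $t$. Then (E.1) or (E.2) gives $\frac\mu2\|x^t-w^*\|^2\le5\kappa\chi\mathcal E$. Together with $\frac\mu2\|w^*\|^2\le\mathcal E$, this yields $\|x^t\|\le5\sqrt{\kappa\chi\mathcal E/\mu}$.

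The function $R_u/(1+\lambda)$ is $L$-smooth, so its gradient at $x^t$ has norm at most $Z+L\|x^t\|\le5\kappa\chi Z$. Every entry therefore lies within the quantizer range and is rounded with error at most $\xi/\sqrt V$. The gradient error in round $t$ is thus at most $\xi$, which completes the induction. ∎
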